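\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbf{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\dm}{\mathbf{d}}
\newcommand{\sm}{\mathbf{s}}
\newcommand{\fm}{\mathbf{f}}
\newcommand{\tm}{\mathbf{t}}
\newcommand{\I}{\mathbf{i}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\V}{\mathrm{V}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\hd}{\widehat{\delta}}
\newcommand{\hb}{\widehat{b}}
\newcommand{\bopt}{b^{opt}}
\newcommand{\toP}{\xrightarrow{p}}
\newcommand{\toD}{\xrightarrow{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of Optimal Regression Adjustment\\ for Arbitrary Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
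\maketitle

\begin{abstract}
Middleton (2018) proposed two regression estimators of the average treatment effect that can be computed under any experimental design. He showed that they are asymptotically optimal provided that a covariance matrix is nondegenerate and the estimated coefficients converge. Must a proof pass through the convergence of coefficients? This paper shows that it need not. A single orthogonal decomposition gives the optimal coefficient, the asymptotic variance, and an exact expression for the cost of estimating the coefficient. A one-line variance calculation bounds that cost. The argument proves the original theorem under its original hypotheses. It also proves optimality under an explicit condition on the design and the data, with no lower bound on the eigenvalues of the covariance matrix. The rate in that condition cannot be relaxed.
\end{abstract}

\section{Introduction}

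Regression adjustment can harm precision in a randomized experiment \citep{freedman}. Under complete randomization, fitting separate slopes in the two arms removes this danger in large samples \citep{lin}. For arbitrary designs, the main result of \citet{m18} is that two estimators, called 3HT and 2R here, attain the least asymptotic variance in the class of generalized regression estimators.

The original argument has three stages. An expansion gives the asymptotic variance when the coefficient converges (Theorem 3.5 of that paper). Differentiation and a generalized-inverse calculation give the best coefficient (its Theorem 4.1). Finally, the estimated coefficients must converge to the best one, and this stage is left as a hypothesis. Later authors have supplied complete asymptotic arguments. \citet{chang} obtains optimal estimators within a general theory that covers several arms and nonlinear models. \citet{zhao} analyzes a one-covariate sampling analogue of 3HT using dependency neighborhoods, bounded data and a lower bound on the variance of the control variate.

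This paper shortens the route in two ways. First, all three stages are read off from one identity, equation (\ref{eq.key}), with no optimization problem to solve. Second, the error in the coefficient is measured only through its effect on the treatment effect estimate. On that scale the inverse matrix in the coefficient cancels. Its size never has to be controlled, singular cases need no separate treatment, and the third stage takes one line (Lemma \ref{lem.G}). The tools are the spectral theorem and the inequalities of Cauchy--Schwarz and Chebyshev.

Several ingredients are borrowed. Viewing the best adjustment as a projection is the classical principle of control variates. It underlies the optimal estimator of survey sampling \citep{montanari,btt}, and it has been used for complete randomization \citep{liding} and for networks \citep{zwl}. The stacked notation is due to \citet{m18}. Controlling variances through the spectrum of the design matrix follows \citet{m21} and \citet{chang}. What is added here is the use of orthonormal coordinates for the estimation error as well as for the projection, and the resulting sharp bound (\ref{eq.finite}).\footnote{The cited papers contain results that are not reproved here, such as the variance bounds of \citet{m18}, the nonlinear adjustments of \citet{chang}, and the central limit theorem and convergence of exact variances in \citet{zhao}. The comparison with the last two papers concerns their frameworks and hypotheses and is not a line-by-line comparison with their appendices.}

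\subsection{Plan of the paper}

Section \ref{sec.frame} fixes notation. Section \ref{sec.reg} gives the decomposition and the asymptotic variance of a generalized regression estimator. Section \ref{sec.opt} proves the main result, Theorem \ref{thm.main}. Section \ref{sec.cluster}, which the proof does not use, specializes to complete and cluster randomization.

\section{Framework}\label{sec.frame}

Each of $n$ units has fixed potential outcomes $y_{0i}$ and $y_{1i}$. Stack them as $y:=(-y_0',\,y_1')'$, so that the average treatment effect (ATE) is $\delta:=n^{-1}1_{2n}'y$. Let $R_{1i}$ indicate treatment, put $R_{0i}:=1-R_{1i}$, and let $\R$ be the diagonal matrix of these $2n$ indicators, ordered like $y$. The design is the distribution of $\R$. It is arbitrary, except that it must be \emph{identified}: the diagonal of $\bpi:=\E[\R]$ is positive. Define
\[
W:=(\bpi^{-1}\R-\I)1_{2n},\qquad \dm:=\E[WW'],
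\]
where $\I$ is an identity matrix. Then $\E[W]=0$, and the Horvitz--Thompson (HT) estimator $n^{-1}1_{2n}'\bpi^{-1}\R y$ has error $n^{-1}W'y$. If $\lambda$ is the largest eigenvalue of the design matrix $\dm$, then every fixed vector $v$ satisfies
\begin{equation}\label{eq.lambda}
\E[(W'v)^2]=v'\dm v\le\lambda|v|^2 .
\end{equation}
Throughout, $|v|$ is Euclidean length, $|v|_\infty$ is the largest absolute entry of a vector or matrix, and $(\cdot)^{(-)}$ is the Moore--Penrose inverse.

\section{Regression}\label{sec.reg}

\subsection{Generalized regression estimators}

A covariate specification is any fixed $2n\times l$ matrix $\x$, with columns $x_1,\dots,x_l$. Common slopes and separate slopes are both included.

\begin{definition}[Generalized regression estimator]
For a fixed or random $b\in\mathbb{R}^l$, let
\[
\hd(b):=n^{-1}1_{2n}'\left(\bpi^{-1}\R(y-\x b)+\x b\right).
\]
\end{definition}

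Subtracting $\delta$ gives
\begin{equation}\label{eq.error}
n\big(\hd(b)-\delta\big)=W'(y-\x b).
\end{equation}
For fixed $b$ the estimator is therefore unbiased, and
\[
\sigma^2(b):=n\V\big(\hd(b)\big)=n^{-1}(y-\x b)'\dm(y-\x b).
\]

\subsection{An orthogonal decomposition}

Let $\sm:=\x'\dm\x$, let $r\le l$ be its rank, and write $|b|_{\sm}:=(b'\sm b)^{1/2}$. Take orthonormal eigenvectors for the $r$ positive eigenvalues of $\sm$, and divide each by the square root of its eigenvalue. They form an $l\times r$ matrix $\tm$ with
\[
\tm\tm'=\sm^{(-)},\qquad \tm'\sm\tm=\I .
\]
Define
\[
Z:=\tm'\x'W,\qquad \fm:=\E[WZ']=\dm\x\tm,\qquad U:=W'y-Z'\fm'y .
\]
Thus $Z$ is the standardized covariate imbalance, and $U$ is the residual from projecting $W'y$ on $Z$. When $r=0$, empty sums are zero.

\begin{lemma}\label{lem.key}
$Z$ and $U$ have mean zero, $\E[ZZ']=\I$ and $\E[ZU]=0$. With probability one, for all $b$,
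\begin{equation}\label{eq.key}
n\big(\hd(b)-\delta\big)=U+Z'\fm'(y-\x b).
\end{equation}
Moreover,
\begin{equation}\label{eq.f}
|\fm'\x b|=|b|_{\sm},\qquad \fm'\x\,\sm^{(-)}\x'\dm=\fm',
\end{equation}
and every column $f_j$ of $\fm$ satisfies $|f_j|^2\le\lambda$.
\end{lemma}

\begin{proof}
Both $Z$ and $U$ are linear in $W$, with $\E[ZZ']=\tm'\sm\tm=\I$ and $\E[ZU]=\fm'y-\fm'y=0$. Note that $\fm'\x=\tm'\sm$. The vector $\x'W$ lies in the range of $\sm$ with probability one, because $\sm v=0$ implies $\E[(W'\x v)^2]=0$. Hence $W'\x=W'\x\tm\tm'\sm=Z'\fm'\x$, and (\ref{eq.error}) becomes (\ref{eq.key}). The identities in (\ref{eq.f}) follow from $\sm\tm\tm'\sm=\sm$ and $(\tm'\sm\tm)\tm'\x'\dm=\fm'$. Finally, $\dm^2\preceq\lambda\dm$ in the semidefinite order, so $\fm'\fm\preceq\lambda\tm'\sm\tm=\lambda\I$.
\end{proof}

\subsection{Asymptotics when $b$ is estimated}

Consider a sequence of populations and designs with $n\to\infty$ and $l$ fixed. Dependence on $n$ is suppressed. Put $\z:=[\,y\ \ \x\,]$. The assumptions of \citet{m18} are as follows, with the second weakened by dropping its polynomial rate.

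\medskip\noindent\textbf{Assumptions:}
\begin{enumerate}
\item The eigenvalues of $n^{-1}\z'\dm\z$ are bounded away from zero and infinity.
\item $\hb-b\toP0$ for a nonrandom sequence $b$.
\item $T:=(\z'\dm\z)^{-1/2}\z'W\toD N(0,\I)$.
\end{enumerate}

\begin{definition}[Tracking]
A coefficient estimator $\hb$ ``tracks'' a nonrandom sequence $b$ if $|\hb-b|_{\sm}=o_p(\sqrt n)$.
\end{definition}

Assumptions 1 and 2 imply tracking, since the eigenvalues of $\sm$ are then $O(n)$.

\begin{theorem}\label{thm.asym}
If $\hb$ tracks $b$, then $\sqrt n\,(\hd(\hb)-\hd(b))\toP0$, so that $\hd(\hb)$ has asymptotic variance $\sigma^2(b)$ on the root-$n$ scale. If Assumptions 1 and 3 also hold, then $\sqrt n\,(\hd(\hb)-\delta)/\sigma(b)\toD N(0,1)$.
\end{theorem}

\begin{proof}
By (\ref{eq.key}), (\ref{eq.f}) and Cauchy--Schwarz,
\begin{equation}\label{eq.cs}
n\,|\hd(\hb)-\hd(b)|\le|Z|\;|\hb-b|_{\sm}.
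\end{equation}
Since $\E|Z|^2=r\le l$, the first claim follows.

For the second, let $c:=(1,-b')'$. As $|c|\ge1$, Assumption 1 keeps $\sigma^2(b)=n^{-1}c'\z'\dm\z c$ away from zero, so $\hd(\hb)$ may be replaced by $\hd(b)$. By (\ref{eq.error}), $\sqrt n\,(\hd(b)-\delta)/\sigma(b)=\theta'T$, where $\theta$ is the nonrandom unit vector in the direction of $(\z'\dm\z)^{1/2}c$. Every subsequence has a further subsequence along which $\theta$ converges, and along it $\theta'T\toD N(0,1)$.
\end{proof}

\begin{remark}
As usual, the asymptotic variance is the variance of the linear approximation. It is well defined: if $\hb$ tracks both $b$ and $b^*$, then $|\sigma(b)-\sigma(b^*)|\le n^{-1/2}|b-b^*|_{\sm}\to0$. The original form of Assumption 2 can also be read as a nonrandom bound on $|\hb-b|$ that tends to zero. Under that reading and Assumption 1, (\ref{eq.cs}) gives convergence in mean square, so the exact standard deviation of $\sqrt n\,\hd(\hb)$ is $\sigma(b)+o(1)$. Both readings are therefore covered.
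\end{remark}

\section{Optimal Regression for Arbitrary Designs}\label{sec.opt}

\subsection{The best fixed coefficient}

\begin{theorem}\label{thm.fixed}
Let $\bopt:=\sm^{(-)}\x'\dm y$. For every $n$ and every fixed $b$,
\[
\sigma^2(b)=\sigma^2(\bopt)+n^{-1}|b-\bopt|_{\sm}^2 .
\]
In particular, $\bopt$ minimizes the variance, and $b$ does so if and only if $\sm(b-\bopt)=0$.
\end{theorem}

\begin{proof}
By (\ref{eq.f}), $\fm'y=\fm'\x\bopt$. The right side of (\ref{eq.key}) is thus $U-Z'\fm'\x(b-\bopt)$, which has variance $\E[U^2]+|b-\bopt|_{\sm}^2$.
\end{proof}

\subsection{The 3HT and 2R estimators}

\begin{definition}[3HT and 2R coefficient estimators]\label{def.est}
Let $\hb^{wls}:=(\x'\bpi^{-1}\R\x)^{(-)}\x'\bpi^{-1}\R y$, and define
\[
\hb^{3HT}:=\sm^{(-)}\x'\dm\bpi^{-1}\R y,\qquad
\hb^{2R}:=\hb^{3HT}-\sm^{(-)}\left(\x'\dm\bpi^{-1}\R\x-\sm\right)\hb^{wls}.
\]
\end{definition}

These are the estimators of \citet{m18}.\footnote{The formula for 2R is the second line of Definition 4.4 there. The first line of that definition has a sign misprint, and its formula for weighted least squares omits the inverse.} Because $\bpi^{-1}\R v=v+\diag(v)W$ for every $v$, both have the form
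\begin{equation}\label{eq.both}
\hb=\bopt+\sm^{(-)}\x'\dm\,\diag(y-\x\widehat a)W,
\end{equation}
with $\widehat a=0$ for 3HT and $\widehat a=\hb^{wls}$ for 2R. The following lemma controls the second term.

\begin{lemma}\label{lem.G}
For a fixed $v\in\mathbb{R}^{2n}$, the vector $G(v):=\fm'\diag(v)W$ satisfies $\E|G(v)|^2\le r\lambda^2|v|_\infty^2$.
\end{lemma}

\begin{proof}
By (\ref{eq.lambda}), its $j$th entry has second moment at most $\lambda|\diag(v)f_j|^2\le\lambda|v|_\infty^2|f_j|^2\le\lambda^2|v|_\infty^2$.
\end{proof}

In the main theorem, case (i) contains the hypotheses of \citet{m18}. Case (ii) assumes neither Assumption 1 nor the convergence of any coefficient.

\begin{theorem}[Optimality of 3HT and 2R]\label{thm.main}
Let $\hb=\hb^{3HT}$, or let $\hb=\hb^{2R}$ with $\hb^{wls}=O_p(1)$. Suppose that one of the following holds.
\begin{enumerate}
\item[(i)] Assumption 1 holds, $\hb^{3HT}-\bopt\toP0$ and, for 2R, $\x'\dm\bpi^{-1}\R\x-\sm=o_p(n)$.
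\item[(ii)] $\lambda|\z|_\infty=o(\sqrt n)$.
\end{enumerate}
Then $\hb$ tracks $\bopt$, and $\sqrt n\,(\hd(\hb)-\hd(\bopt))\toP0$. The asymptotic variance of $\hd(\hb)$ is
\[
\sigma^2(\bopt)=\min_b\sigma^2(b),
\]
the least among all generalized regression estimators whose coefficients track a nonrandom sequence. If Assumptions 1 and 3 hold, then also $\sqrt n\,(\hd(\hb)-\delta)/\sigma(\bopt)\toD N(0,1)$.
\end{theorem}

\begin{proof}
By Theorems \ref{thm.asym} and \ref{thm.fixed}, only tracking needs to be shown.

In case (i), all eigenvalues of $\sm$ are of exact order $n$. Definition \ref{def.est} then gives $\hb-\bopt\toP0$, and tracking follows.

In case (ii), multiply (\ref{eq.both}) by $\fm'\x$. By (\ref{eq.f}) the inverse cancels, leaving
\begin{equation}\label{eq.cost}
|\hb-\bopt|_{\sm}=\Big|G(y)-\sum_{j=1}^l\widehat a_j\,G(x_j)\Big|.
\end{equation}
Since $\widehat a=O_p(1)$, Lemma \ref{lem.G} shows that this is $O_p(\lambda|\z|_\infty)=o_p(\sqrt n)$.
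\end{proof}

\subsection{Conclusions about the conditions}

The proof of the main result is complete. This subsection shows that the conditions of case (ii) can be checked and that the rate is sharp. The requirement $\hb^{wls}=O_p(1)$ is weaker than the convergence assumed by \citet{m18}, and it follows from ordinary moment conditions.

\begin{lemma}\label{lem.wls}
Suppose that $\lambda|\z|_\infty=o(\sqrt n)$, that $n^{-1}\z'\z$ is bounded, and that the eigenvalues of $n^{-1}\x'\x$ are bounded away from zero. Then $\hb^{wls}=O_p(1)$.
\end{lemma}

\begin{proof}
Write $\pi_{1i}:=\E[R_{1i}]$. The diagonal of $\dm$ contains $(1-\pi_{1i})/\pi_{1i}$ and its reciprocal, so $\lambda\ge1$. Each entry of $n^{-1}\x'(\bpi^{-1}\R-\I)\z$ has the form $n^{-1}W'\diag(v)x_j$ for a column $v$ of $\z$. By (\ref{eq.lambda}), its second moment is at most $n^{-2}\lambda|\z|_\infty^2|x_j|^2=O(\lambda^2|\z|_\infty^2/n)=o(1)$. Hence, with probability tending to one,
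\[
\hb^{wls}=\left(n^{-1}\x'\x+o_p(1)\right)^{-1}\left(n^{-1}\x'y+o_p(1)\right)=O_p(1).\qedhere
\]
\end{proof}

\begin{remark}
If the columns of $\z$ have bounded fourth moments, then $|\z|_\infty=O(n^{1/4})$, so case (ii) covers every sequence of designs with $\lambda=o(n^{1/4})$. The eigenvalue condition in Lemma \ref{lem.wls} concerns the covariates alone and places no restriction on the design.
\end{remark}

\begin{remark}[A finite-sample bound]
For 3HT, the right side of (\ref{eq.cost}) is $|G(y)|$. Take expectations in (\ref{eq.cs}) and apply Cauchy--Schwarz and Lemma \ref{lem.G}. For every $n$, every identified design and every $\x$, this gives
\begin{equation}\label{eq.finite}
\E\left|\hd(\hb^{3HT})-\hd(\bopt)\right|\le\frac{r\,\lambda\,|y|_\infty}{n}.
\end{equation}
The same quantity bounds the absolute bias of 3HT.
\end{remark}

\begin{remark}[Sharpness]
Let $n$ be even, assign units by independent fair coins, and put $S_i:=2R_{1i}-1$. Then $W=(-S',S')'$ and $\lambda=2$. Take the single column $\x=(-1_n',1_n')'$, and let $y_{1i}=e_i+\tau$ and $y_{0i}=e_i-\tau$ with $e_i=(-1)^i$. Here
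\[
\dm\x=2\x,\qquad W'\x=2S'1_n,\qquad W'y=2S'e,\qquad n^{-1}\z'\dm\z=4\I .
\]
So Assumptions 1 and 3 hold, and $\bopt=0$. Also $\x'\diag(\x)W=0$ and $\x'\diag(y)W=2\tau S'1_n$. By (\ref{eq.both}), $\hb^{3HT}=\hb^{2R}=\tau S'1_n/n$. This is the mean observed outcome, so it equals $\hb^{wls}$ too. For both estimators,
\[
n\big(\hd(\hb)-\delta\big)=2S'e-2\tau(S'1_n)^2/n .
\]
With $\tau=\sqrt n$, the scaled error $\sqrt n(\hd(\hb)-\delta)$ converges in distribution to $2N_1-2N_2^2$, where $N_1$ and $N_2$ are independent standard normals. This limit has variance $12$, whereas $\sigma^2(\bopt)=4$. Thus $o(\sqrt n)$ in case (ii) cannot be replaced by $O(\sqrt n)$, and Assumptions 1 and 3 alone do not give optimality. Taking $e=0$ instead gives equality in (\ref{eq.finite}).
\end{remark}

\section{Optimal Regression for Complete and Cluster Randomization}\label{sec.cluster}

Suppose that the units form $m$ clusters of size at most $k$, and that a simple random sample of $pm$ clusters is treated, where $0<p<1$. Complete randomization is the case $k=1$. Let a superscript $c$ denote cluster totals, and let $A$ be the vector of cluster treatment indicators. For $u=(-u_0',u_1')'$,
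\[
W'u=\frac{(A-p1_m)'\left(pu_0^c+(1-p)u_1^c\right)}{p(1-p)},\qquad
\V(A)=\frac{p(1-p)m}{m-1}\left(\I-m^{-1}1_m1_m'\right).
\]
It follows that
\begin{equation}\label{eq.cluster}
u'\dm u=\frac{m}{(m-1)p(1-p)}\,\min_{\alpha\in\mathbb{R}}\left|pu_0^c+(1-p)u_1^c-\alpha1_m\right|^2 .
\end{equation}
Setting $\alpha=0$ and applying Cauchy--Schwarz gives $\lambda\le2k/(p(1-p))$. When $p$ stays away from $0$ and $1$, case (ii) of Theorem \ref{thm.main} therefore holds as soon as $k|\z|_\infty=o(\sqrt n)$.

With separate slopes, the residuals are $u_0=y_0-\tilde\x b_0$ and $u_1=y_1-\tilde\x b_1$, where $\tilde\x$ holds the unit-level covariates and a constant. Then (\ref{eq.cluster}) depends on the coefficients only through $pb_0+(1-p)b_1$. So $\sm$ is singular and Assumption 1 fails, and case (ii) is needed even for these standard designs.

Equation (\ref{eq.cluster}) also identifies the optimal coefficients. The pair $(b_0,b_1)$ is optimal exactly when $pb_0+(1-p)b_1$ is a least squares slope of $py_0^c+(1-p)y_1^c$ on $\tilde\x^c$, fitted with an intercept. Let $\beta_0$ and $\beta_1$ be such slopes for $y_0^c$ and $y_1^c$. The normal equations are linear, so both the pair $(\beta_0,\beta_1)$ and the common coefficient $p\beta_0+(1-p)\beta_1$ are optimal. These are the population coefficients of the interacted and ``tyranny of the minority'' regressions of \citet{lin}, and of their versions for cluster totals in \citet{m18}; see also \citet{suding}.

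\begin{thebibliography}{99}

\bibitem[Berger et al.(2003)]{btt}
Berger, Y. G., Tirari, M. E. H. and Till\'e, Y. (2003). Towards optimal regression estimation in sample surveys. \emph{Australian \& New Zealand Journal of Statistics} 45, 319--329.

\bibitem[Chang(2023)]{chang}
Chang, H. (2023). Design-based estimation theory for complex experiments. arXiv:2311.06891.

\bibitem[Freedman(2008)]{freedman}
Freedman, D. A. (2008). On regression adjustments to experimental data. \emph{Advances in Applied Mathematics} 40, 180--193.

\bibitem[Li and Ding(2017)]{liding}
Li, X. and Ding, P. (2017). General forms of finite population central limit theorems with applications to causal inference. \emph{Journal of the American Statistical Association} 112, 1759--1769.

\bibitem[Lin(2013)]{lin}
Lin, W. (2013). Agnostic notes on regression adjustments to experimental data: Reexamining Freedman's critique. \emph{Annals of Applied Statistics} 7, 295--318.

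\bibitem[Middleton(2018)]{m18}
Middleton, J. A. (2018). A unified theory of regression adjustment for design-based inference. arXiv:1803.06011.

\bibitem[Middleton(2021)]{m21}
Middleton, J. A. (2021). Unifying design-based inference: On bounding and estimating the variance of any linear estimator in any experimental design. arXiv:2109.09220.

\bibitem[Montanari(1987)]{montanari}
Montanari, G. E. (1987). Post-sampling efficient QR-prediction in large-sample surveys. \emph{International Statistical Review} 55, 191--202.

\bibitem[Su and Ding(2021)]{suding}
Su, F. and Ding, P. (2021). Model-assisted analyses of cluster-randomized experiments. \emph{Journal of the Royal Statistical Society, Series B} 83, 994--1015.

\bibitem[Zhang et al.(2026)]{zwl}
Zhang, H., Wei, Y. and Liu, H. (2026). Rerandomization and high-dimensional adjustment with assignment-dependent auxiliary variables under network interference. arXiv:2610.27741.

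\bibitem[Zhao(2026)]{zhao}
Zhao, J. (2026). Optimal control variates for survey sampling and causal inference. arXiv:2608.15333.

\end{thebibliography}

\end{document}
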